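# How many frequencies determine all the others? Condensed representations with exponent 1/4

Claude

*Autonomous unpublished manuscript*

## Abstract

A condensed representation, such as the frequent sets with their border, stores some frequencies of a 0/1 relation and implies error bounds for the rest. We ask how many frequencies have to be stored in order to determine the frequencies of all $2^n$ attribute sets to within ε. Approximate inclusion-exclusion gives the bound $\exp(\sqrt n\,\mathrm{polylog}(n/\varepsilon))$. The exponent 1/2 cannot be lowered if the stored sets are fixed in advance or closed under subsets.

We show that for every relation the frequencies of $\exp(n^{1/4}\,\mathrm{polylog}(n/\varepsilon))$ suitably chosen attribute sets suffice. If boolean formulae may be counted, there is a representation of the same size that stays accurate when a small fraction of the rows is changed and the counts are updated. Among such stable representations the exponent 1/4 is optimal.

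The main step is a structure theorem. Every relation has quasipolynomially many derived attributes with which any disjunction can be rewritten, up to a fraction ε of the rows, so that no row satisfies more than $O(\sqrt n\log^2 n)$ disjuncts. As a consequence, DNF formulae of polynomial size can be PAC learned, and conjunctions agnostically learned, under arbitrary distributions in time $\exp(n^{1/4}\,\mathrm{polylog}(n/\varepsilon))$, with threshold functions as hypotheses.

## Introduction

An analyst who works with a summary of a large table needs to know how far its answers can be trusted. Mannila and Toivonen (1996) proposed the frequent sets as such a summary, and showed that the counts of the frequent sets and their negative border yield an error bound for each individual query. They also proposed to shrink the data cube by tolerating error, and called for a general theory of condensed representations.

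Later representations, such as free sets (Boulicaut, Bykowski, & Rigotti 2003) and non-derivable sets (Calders & Goethals 2002), follow the same plan: count some sets, chosen according to the data, and deduce bounds for the others. The deduction has been studied closely (Bykowski, Seppänen, & Hollmén 2004; Seppänen & Mannila 2005; Tatti 2006; Kaski, Mannila, & Mohapatra 2026). A random sample is a summary of a different kind. Its size is close to optimal (Liberty *et al.* 2016), but it is correct only with high probability, and no bound follows from its contents.

In this paper we ask how small a representation of the deductive kind can be. With $n$ attributes, the results of Linial and Nisan (1990) and Kahn, Linial, and Samorodnitsky (1996) show that it is enough to count the sets of size about $\sqrt n$. Adaptivity does not improve the exponent when a union is estimated from intersections (arXiv:2612.23797). We show that for determining the intersections themselves, choosing the sets according to the data lowers the exponent from 1/2 to 1/4. We prove a matching lower bound for representations that tolerate changes in the data.

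Our tool is a way of rewriting disjunctions so that the disjuncts overlap little. It also gives algorithms for finding rules. The best earlier bounds known to us have exponent 1/3, both for distribution-free learning of DNF formulae (Klivans & Servedio 2004) and for agnostic learning of conjunctions (Diakonikolas, Kane, & Ren 2025). For DNF formulae, linear threshold functions of features fixed in advance cannot go below 1/3 (Razborov & Sherstov 2010). We obtain 1/4 for both problems.

The closest earlier results concern set disjointness under product distributions. Babai, Frankl, and Simon (1986) gave a protocol with about $\sqrt n$ bits. Bottesch, Gavinsky, and Klauck (2015) gave a quantum protocol with about $n^{1/4}$ qubits at constant error. Those protocols are analyzed for a given distribution of queries. Here we need a guarantee for every query, a polylogarithmic dependence on $1/\varepsilon$ in the exponent, and an efficient construction from the rows alone.

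## Frequencies that determine other frequencies

In this section we define the representations and recall what is known about their size.

Let $R$ be a set of $n\ge2$ attributes. We identify a row $t$ with the set of attributes in which it has a 1. A relation $r$ is a nonempty finite multiset of rows, and $E_rf$ is the average of $f$ over $r$. For $X\subseteq R$ let $\chi_X(t)=1$ if $X\subseteq t$, and $\chi_X(t)=0$ otherwise. The frequency of $X$ is $a(X,r)=E_r\chi_X$. The fraction of rows that meet $W\subseteq R$ is denoted by $o(W,r)$. Throughout, ε is rational and $0<\varepsilon\le1/2$.

A boolean formula is identified with its 0/1-valued function on rows. For a collection $\mathcal C$ of formulae, $\mathrm{span}(\mathcal C)$ is the real linear span of $\mathcal C$ and the constant 1. An attribute set $X$ counts as the formula $\chi_X$.

The collection $\mathcal C$ is *ε-conclusive* for $r$ if every relation $r'$ with $E_{r'}\varphi=E_r\varphi$ for all $\varphi\in\mathcal C$ satisfies

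$$|a(X,r')-a(X,r)|\le\varepsilon\qquad\text{for all }X\subseteq R.$$

It is *(ε, δ)-stable* for $r$ if it is ε-conclusive for every relation whose row distribution is within total variation distance δ of that of $r$. Thus a stable collection need not be chosen again after a small change in the data.

**Proposition 1** Suppose that for each $X\subseteq R$ there are $l_X,u_X\in\mathrm{span}(\mathcal C)$ such that $l_X\le\chi_X\le u_X$ on all possible rows and $E_r(u_X-l_X)\le\varepsilon$. Then $\mathcal C$ is ε-conclusive for $r$. If moreover $u_X-l_X\le2$ everywhere, then $\mathcal C$ is $(\varepsilon+2\delta,\delta)$-stable for every δ.

**Proof** The stored frequencies determine the averages of $l_X$ and $u_X$, and the frequency of $X$ lies between them. Moving the distribution by δ changes the average of a function with values in $[0,2]$ by at most $2\delta$. □

**Example 2** The σ-frequent sets together with their negative border are $(\sigma+\delta,\delta)$-stable, since every other set contains a border set. On dense data this collection can have $2^n$ members.

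The sets of size $O(\sqrt n\log(1/\varepsilon))$ are ε-conclusive for all relations, since polynomials of that degree approximate every $\chi_X$ uniformly. □

For small constant ε, two natural kinds of collections cannot improve on the second example by more than a logarithmic factor in the exponent.

First, if one collection is conclusive for all relations, then by duality its span approximates every $\chi_X$ uniformly. The bound of Razborov (2003) on the approximate rank of disjointness then forces $2^{\Omega(\sqrt n)}$ members.

Second, there are two relations that agree on all sets of size up to some $\Omega(\sqrt n)$ but whose values of $a(R)$ differ by a constant (Linial & Nisan 1990; Nisan & Szegedy 1994). A conclusive collection of attribute sets for either relation contains a larger set. If it is closed under subsets, it therefore has $2^{\Omega(\sqrt n)}$ members.

We shall use the following identity. For $X=\{A_1,\ldots,A_m\}$ and $X_{<i}=\{A_1,\ldots,A_{i-1}\}$, considering the first attribute missing from a row gives

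$$\chi_X=1-\sum_{i=1}^m(1-\chi_{\{A_i\}})\,\chi_{X_{<i}}.\tag{1}$$

## Approximate inclusion-exclusion with derived attributes

If no row satisfies more than $B$ members of a disjunction, then about $\sqrt B$ levels of the inclusion-exclusion formula suffice to approximate it. In this section we show that $B$ can always be brought down to about $\sqrt n$. A *derived attribute* is a 0/1-valued function defined on all possible rows.

**Theorem 3** For every relation $r$ there is a family $\mathcal D$ of at most

$$M=\exp\big(O(\log^{17}n\,\log(n/\varepsilon))\big)$$

derived attributes such that for each $W\subseteq R$ some $\mathcal D_W\subseteq\mathcal D$ has the following properties.

- (a) Every possible row that meets $W$ has a 1 in some member of $\mathcal D_W$.
- (b) At most a fraction $o(W,r)+\varepsilon$ of the rows of $r$ have a 1 in some member of $\mathcal D_W$.
- (c) No possible row has a 1 in more than $B=O(\sqrt n\log^2n)$ members of $\mathcal D_W$.

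A description of $\mathcal D$ with $M^{O(1)}\log(2|r|)$ bits can be computed deterministically in time polynomial in $M$ and $|r|$. From this description alone one can evaluate the derived attributes and find $\mathcal D_W$, in time polynomial in $M$ and $\log|r|$.

**Example 4** Suppose the columns of $r$ form $\sqrt n$ groups of identical columns. Take for each group the disjunction of its attributes, and let $\mathcal D_W$ consist of those whose group meets $W$.

Suppose instead that the columns are independent and unbiased. A disjunction of at most $\log_2(1/\varepsilon)$ attributes can be kept, and a longer one can be replaced by the constant 1. □

The proof cuts the rows into pieces. Within a piece, any set that many rows avoid can be covered by small sets from a short list. We charge $\sqrt{|N|}$ for a set $N$ and show that the total charge of a row halves at each level of the construction.

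The decomposition follows ideas of Kelley and Meka (2023), Kelley, Lovett, and Meka (2024), and Abboud *et al.* (2024). From them we take the conditioning on common elements and the use of nonnegative moments to control downward deviations. Passing from a tensor to the square roots of its conditional marginals is an idea used by Barak, Kelner, and Steurer (2014). We prove all the statements that we need.

Fix the parameters

$$H=\lceil1+\ln n\rceil,\qquad B=\lceil6H^2\sqrt n\,\rceil,\qquad\gamma=\frac\varepsilon B,\qquad\eta=\frac1{88^2H^7}.$$

Let $p$ be the least even integer with $2^{-p}\le\gamma\eta/n^2$, and put

$$k=p/\eta,\qquad\rho=\eta\,n^{-2-2kH/\eta}.$$

Then $p=O(\log(n/\varepsilon))$ and $\log(1/\rho)=O(p\log^{16}n)$.

We have $1+1/2+\cdots+1/n\le H$. Consequently, if elements are removed in rounds from a set of size at most $n$, then

$$\sum_{\text{rounds}}\frac{\text{number removed in the round}}{\text{number present before the round}}\le H.\tag{2}$$

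Below, subsets are identified with their indicator vectors. Norms of vectors and tensors are Euclidean.

**Lemma 5** Let $U\subseteq R$, and let $Y$ be a nonempty multiset of subsets of $U$, all of size $\ell\ge1$. There are a test on subsets of $U$, a set $V\subseteq U$, a number $c\ge1$, and a family $\mathcal N$ of at most $n^{p+1}$ nonempty subsets of $U$ with the following properties.

- (i) At least a fraction ρ of the members of $Y$ pass the test.
- (ii) Every $y\subseteq U$ that passes has size $\ell$ and satisfies
$$c\le2H\sqrt{|U|}\;\frac{|y\cap V|}{|y|}.$$
- (iii) If a nonempty $W\subseteq V$ is disjoint from at least a fraction γ of the passing members of $Y$, then some $N\in\mathcal N$ satisfies
$$\sqrt{|N|}\le\frac c{4H^3}\cdot\frac{|W\cap N|}{|W|}.\tag{3}$$

**Proof** *Conditioning on frequent sets.* Let $Y_S$ consist of the members of $Y$ that contain $S$, and let $q_S\in\mathbb R^U$ be their mean. Start with $S=\emptyset$. As long as there is a set $T$ with

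$$|T|<k,\qquad a(T,Y_S)\ge n^{-k},\qquad\|q_{S\cup T}\|>(1+\eta)\|q_S\|,$$

replace $S$ by $S\cup T$. Initially $\|q_S\|\ge\ell/\sqrt{|U|}\ge n^{-1/2}$, and always $\|q_S\|\le\sqrt n$. So there are at most $2H/\eta$ replacements, and at the end $|Y_S|\ge n^{-2kH/\eta}|Y|$. For the final $S$ put $\lambda=\|q_S\|$ and $v=q_S/\lambda$.

Let $y,y'$ be independent random members of $Y_S$. For a sequence $J$ of attributes, let $f(J)$ be the frequency in $Y_S$ of the set of its entries. Then

$$E\langle y,y'\rangle^k=\sum_{J\in U^k}f(J)^2.$$

Call $J$ frequent if $f(J)\ge n^{-k}$. For a frequent $J$ of length less than $k$, the stopping rule gives

$$\sum_{A\in U}f(JA)^2=f(J)^2\|q_{S\cup J}\|^2\le f(J)^2(1+\eta)^2\lambda^2.$$

Prefixes of frequent sequences are frequent. By induction, the frequent sequences of length $k$ contribute at most $((1+\eta)\lambda)^{2k}$. The others contribute at most $n^k n^{-2k}\le\lambda^{2k}$. Hence

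$$E\langle y,y'\rangle^k\le2\big((1+\eta)\lambda\big)^{2k}.\tag{4}$$

*The test.* Write $\alpha(y)=\langle y,v\rangle$. This lies in $[0,\sqrt n]$ and has mean $\lambda\ge n^{-1/2}$ on $Y_S$. Therefore $\alpha(y)\ge(1-\eta)\lambda$ for at least a fraction $\eta/n$ of $Y_S$.

For such a $y$, list the values of $v$ on $y$ as $v_{(1)}\ge v_{(2)}\ge\cdots$. Since $\alpha(y)\le H\max_i i\,v_{(i)}$, some attribute $A$ satisfies

$$v_A\cdot\big|\{A'\in y\mid v_{A'}\ge v_A\}\big|\ge\alpha(y)/H.$$

Fix an $A$ that works for at least a fraction $1/n$ of these $y$. Then $0<v_A\le1$. Put $c=1/v_A$ and $V=\{A'\in U\mid v_{A'}\ge v_A\}$. A set $y\subseteq U$ passes the test if

$$|y|=\ell,\qquad S\subseteq y,\qquad\alpha(y)\ge(1-\eta)\lambda,\qquad|y\cap V|/c\ge\alpha(y)/H.$$

At least a fraction $\eta/n^2$ of $Y_S$ passes, which proves (i). A passing set has $\alpha(y)\ge\ell/(2\sqrt{|U|})$, which proves (ii).

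*A tensor of small norm.* Put $z(y)=y-\alpha(y)v$, so that

$$\langle y,y'\rangle=\alpha(y)\alpha(y')+\langle z(y),z(y')\rangle.$$

The binomial theorem and independence give

$$E\langle y,y'\rangle^k=\sum_{i=0}^k\binom ki\Big\|E\big[\alpha(y)^{k-i}z(y)^{\otimes i}\big]\Big\|^2.$$

All the terms are nonnegative. Let $F=E[\alpha(y)^{k-p}z(y)^{\otimes p}]$. From (4) and $\binom kp\ge\eta^{-p}$ we get

$$\|F\|\le\sqrt2\,\eta^{p/2}\big((1+\eta)\lambda\big)^k.\tag{5}$$

Now let $W$ be as in (iii). We have

$$\sum_{J\in W^p}F_J=E\big[\alpha(y)^{k-p}\langle z(y),W\rangle^p\big].$$

The integrand is nonnegative, as $p$ is even. With probability at least $\gamma\eta/n^2\ge2^{-p}$, the set $y$ passes the test and is disjoint from $W$. In that case $\langle z(y),W\rangle=-\alpha(y)\langle v,W\rangle$. Also $\langle v,W\rangle\ge|W|/c$, because $W\subseteq V$. Thus

$$\sum_{J\in W^p}F_J\ge2^{-p}\big((1-\eta)\lambda\big)^k(|W|/c)^p.$$

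In particular $F\ne0$. Divide by (5), and use $((1-\eta)/(1+\eta))^{1/\eta}\ge1/9$ and $18\cdot2^{1/(2p)}\le22$. This gives

$$\frac1{\|F\|}\sum_{J\in W^p}|F_J|\ \ge\ \Big(\frac{|W|}{22c\sqrt\eta}\Big)^p=\Big(\frac{4H^{7/2}|W|}c\Big)^p.\tag{6}$$

*The family $\mathcal N$.* For a sequence $J$ of length at most $p$, let $\nu(J)$ be the norm of the part of $F$ whose indices begin with $J$. If $J$ has length less than $p$ and $\nu(J)>0$, then $w_J(A)=\nu(JA)/\nu(J)$ defines a nonnegative unit vector in $\mathbb R^U$.

For each of these at most $n^p$ vectors, sort $U$ by decreasing value and put all nonempty initial segments into $\mathcal N$. This family does not depend on $W$.

Summing over one index at a time shows that the left side of (6) is at most $(\max_J\langle w_J,W\rangle)^p$. So one of the vectors, say $w$, satisfies

$$\langle w,W\rangle\ge4H^{7/2}|W|/c.$$

Let $w_1\ge w_2\ge\cdots$ be its values, followed by a zero, and let $N_i$ be its initial segment of size $i$. Then

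$$\sum_i(w_i-w_{i+1})\,|W\cap N_i|=\langle w,W\rangle,$$

whereas the Cauchy-Schwarz inequality gives

$$\sum_i(w_i-w_{i+1})\sqrt{|N_i|}=\sum_iw_i\big(\sqrt i-\sqrt{i-1}\big)\le\sum_i\frac{w_i}{\sqrt i}\le\sqrt H.$$

Hence $|W\cap N_i|/\sqrt{|N_i|}\ge4H^3|W|/c$ for some $i$. This is (3). □

**Proof of Theorem 3** *The derived attributes.* We build a tree. A node is a pair $(\Omega,U)$, where Ω is a set of possible rows containing a row of $r$, and $U$ is a nonempty set of attributes. At the root, Ω contains all possible rows and $U=R$.

To process a node, give each $t\in\Omega$ the *remainder* $y(t)=t\cap U$. Repeat the following steps while more than a fraction γ of the rows of $r$ in Ω have a nonempty remainder.

1. Let $\ell$ be the most common positive size of these remainders. Apply Lemma 5 to those of size $\ell$, obtaining a test and $V$, $c$, $\mathcal N$.
2. Form the *piece* $P=\{t\in\Omega\mid y(t)\text{ passes the test}\}$.
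3. Replace $y(t)$ by $y(t)\setminus V$ for all $t\in P$.
4. Create a child $(P,N)$ for each $N\in\mathcal N$ with $|N|\le|U|/4$.

The rows of Ω whose remainder is nonempty at the end form the *residue* of the node. The family $\mathcal D$ consists of the indicators of all pieces and residues.

By (ii), a row loses at least one attribute in every piece that contains it. So it lies in at most $n$ pieces of the node. By (i), each piece contains at least a fraction $\gamma\rho/n$ of the rows of $r$ in Ω. A node therefore has at most $n^2/(\gamma\rho)$ pieces. Each piece gives at most $n^{p+1}$ children, and the depth is at most $\log_4n$. This proves the bound on $|\mathcal D|$.

Writing $c_P$ for the number attached to the piece $P$, we get from (ii) and (2) that for every $t\in\Omega$

$$\sum_{P\ni t}c_P\le2H^2\sqrt{|U|},\tag{7}$$

where the sum is over the pieces of the node.

*The choice of $\mathcal D_W$.* Begin by visiting the root. On visiting a node, put its residue into $\mathcal D_W$, and treat each of its pieces $P$ as follows.

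Set $W'=W\cap V$. While $W'$ is nonempty and some $N\in\mathcal N$ satisfies (3) for $W'$, replace $W'$ by $W'\setminus N$. If this stops with $W'\ne\emptyset$, put $P$ into $\mathcal D_W$. Otherwise visit $(P,N)$ for each set $N$ that was used.

By (2) and (3), the sets used for $P$ satisfy

$$\sum_N\sqrt{|N|}\le\frac{c_P}{4H^2}.\tag{8}$$

By (7) this is at most $\sqrt{|U|}/2$, so the nodes to be visited are indeed children.

*Property (a).* Let $A\in t\cap W$, and consider a visited node with $t\in\Omega$ and $A\in U$. The root is such a node. If $A$ is never removed from $y(t)$, then $t$ is in the residue. Otherwise $A$ is removed by a piece $P\ni t$, and $A\in W\cap V$. Then either $P\in\mathcal D_W$, or $A\in N$ for a visited child $(P,N)$. As the depth is finite, (a) follows.

*Property (c).* Fix a possible row $t$, and give the weight $\sqrt{|U|}$ to each visited node $(\Omega,U)$ with $t\in\Omega$. By (7) and (8), the visited children that contain $t$ have together at most half the weight of their parent. So the total weight is at most $2\sqrt n$.

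Since $c_P\ge1$, (7) also bounds the number of pieces of a node that contain $t$. Hence the visited nodes containing $t$, together with their pieces containing $t$, number at most

$$\sum\big(1+2H^2\sqrt{|U|}\big)\le6H^2\sqrt n\le B.\tag{9}$$

Each node has one residue, so (c) follows.

*Property (b).* Suppose a piece $P$ is put into $\mathcal D_W$. Apply (iii) to the final $W'\subseteq W$. It shows that less than a fraction γ of the rows of $r$ in $P$ are disjoint from $W$. Also, the residue of $(\Omega,U)$ contains at most a fraction γ of the rows of $r$ in Ω.

Sum these bounds over the selected pieces and the visited nodes. By (9), the rows that are disjoint from $W$ but lie in a member of $\mathcal D_W$ make up at most a fraction $\gamma B=\varepsilon$ of $r$.

*Computation.* Each application of Lemma 5 searches through the sets of size less than $k$ and computes a tensor with at most $n^p$ entries. The quantities $q_S$, $z(y)$, $\lambda^{k-p}F$ and $c^2$ are rational, so all comparisons can be made exactly. A piece is described by $\ell$, $S$, $q_S$, $A$ and $\mathcal N$. Evaluating the tests and choosing $\mathcal D_W$ use only these descriptions. □

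## Concise representations

We now turn Theorem 3 into representations. We abbreviate

$$L(n,\varepsilon)=\exp\big(O(n^{1/4}\log^{18}n\,\log^2(n/\varepsilon))\big),$$

where the absolute constant may differ between statements. This bound does not involve the number of rows.

**Theorem 6** For every relation $r$ there is a collection $\mathcal C$ of at most $L(n,\varepsilon)$ boolean formulae such that for each $X\subseteq R$ there are $l_X,u_X\in\mathrm{span}(\mathcal C)$ with

$$-\varepsilon\le l_X\le\chi_X\le u_X\le1+\varepsilon\quad\text{everywhere},\qquad E_r(u_X-l_X)\le\varepsilon.$$

In particular, $\mathcal C$ is $(\varepsilon+2\delta,\delta)$-stable for every δ. The collection and its frequencies can be computed deterministically in time polynomial in $|r|$ and $L(n,\varepsilon)$.

**Proof** Put $\varepsilon_1=\varepsilon/(2n+2)$. Apply Theorem 3 with error $\varepsilon_1$ to the relation obtained by exchanging 0 and 1. Let $K_X(t)$ be the number of members of $\mathcal D_X$ that hold for the complement of $t$. Then $0\le K_X\le B$, and $K_X\ge1$ whenever $\chi_X=0$. At most a fraction $\varepsilon_1$ of $r$ has both $\chi_X=1$ and $K_X\ge1$.

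As in Linial and Nisan (1990), we use the Chebyshev polynomial $T_d$. Let

$$Q(x)=T_d\Big(\frac{B+1-2x}{B-1}\Big)^2\Big/\;T_d\Big(\frac{B+1}{B-1}\Big)^2.$$

Since $T_d(\frac{B+1}{B-1})\ge\frac12e^{2d/\sqrt B}$, some $d=O(\sqrt B\log(1/\varepsilon_1))$ gives $Q(0)=1$ and $0\le Q\le\varepsilon_1$ on $[1,B]$. Define

$$l_X=Q(K_X)-\varepsilon_1,\qquad u_X=1-\sum_i(1-\chi_{\{A_i\}})\,l_{X_{<i}}.$$

Then $-\varepsilon_1\le l_X\le\chi_X$ and $E_r(\chi_X-l_X)\le2\varepsilon_1$. By (1), it follows that $\chi_X\le u_X\le1+n\varepsilon_1$ and $E_r(u_X-\chi_X)\le2n\varepsilon_1$.

Let $\mathcal C$ consist of the conjunctions of at most $2d$ derived attributes, evaluated on the complemented row, and at most one original attribute. Its span contains $l_X$ and $u_X$, and $|\mathcal C|\le(n+1)(M+1)^{2d}\le L(n,\varepsilon)$. Stability follows from Proposition 1. □

If stability is not required, derived attributes need not be stored at all. Ordinary attribute sets suffice, and they can be collected during an interactive session.

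**Theorem 7** Every relation $r$ has an ε-conclusive collection of at most $L(n,\varepsilon)$ attribute sets.

Moreover, there is a deterministic procedure that sees $r$ only through exact frequencies of attribute sets, and answers each query $X$ with an interval of length at most ε containing $a(X,r)$. Over any sequence of queries it requests at most $L(n,\varepsilon)$ frequencies in total. Its time per query is polynomial in $L(n,\varepsilon)$ and $\log|r|$.

The proof combines greedy selection of a basis, as in DeVore, Petrova, and Wojtaszczyk (2013), with the squaring argument of Bazzi (2009) and Razborov (2009).

**Proof** Use the inner product $\langle f,g\rangle_r=E_r(fg)$, so that $\langle\chi_X,\chi_Y\rangle_r=a(X\cup Y,r)$. Put $\theta^2=\varepsilon/(2n^3)$. The procedure keeps a list $Z_0=\emptyset,Z_1,\ldots,Z_m$. It stores the frequencies of all sets $Z_j\cup Z_{j'}\cup Y$ with $|Y|\le3$. Let $\mathcal G$ be the span of the functions $\chi_{Z_j}$.

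Given $X$, choose $g_i\in\mathcal G$ so that

$$h=1-\sum_i(1-\chi_{\{A_i\}})\,g_i$$

minimizes $E_rh^2$, and put $u_X=h^2$. This is a least squares problem whose coefficients are given by the stored frequencies. Do the same for the prefixes of $X$, and put

$$l_X=1-\sum_i(1-\chi_{\{A_i\}})\,u_{X_{<i}}.$$

For any choice of the $g_i$, we have $h=1$ wherever $\chi_X=1$. Hence $h^2-\chi_X=(h-\chi_X)^2$ on all possible rows. Thus $u_X\ge\chi_X$, and (1) gives $l_X\le\chi_X$. Both functions lie in the span of the stored sets. If $E_r(u_X-l_X)\le\varepsilon$, answer with $[E_rl_X,E_ru_X]$.

Suppose that every $\chi_{X_{<i}}$ is within distance θ of $\mathcal G$. By (1), some admissible $h$ has $\|h-\chi_X\|_r\le n\theta$, so $E_r(u_X-\chi_X)\le n^2\theta^2$. The same holds for the prefixes. Therefore $E_r(u_X-l_X)\le(n+1)n^2\theta^2\le\varepsilon$.

So if the interval is too long, some prefix is at distance more than θ from $\mathcal G$. Find it by requesting the frequencies of the sets $X_{<i}\cup Z_j$. Append it to the list, update the stored frequencies, and try again.

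It remains to bound $m$. Apply Theorem 6 with error $\theta^2/8$. Its lower bounds differ from $\chi_X$ by at most 2 everywhere and by at most $\theta^2/8$ on average. Hence there is a subspace of dimension at most $L(n,\varepsilon)$ that is within distance $\theta/2$ of every $\chi_X$. Let Π be the orthogonal projection onto it.

Let $e_0,e_1,\ldots,e_m$ be the Gram-Schmidt orthonormalization of the $\chi_{Z_j}$. For $j\ge1$,

$$\theta<\langle\chi_{Z_j},e_j\rangle_r\le\langle\Pi\chi_{Z_j},e_j\rangle_r+\theta/2\le\|\Pi e_j\|_r+\theta/2.$$

The sum $\sum_j\|\Pi e_j\|_r^2$ is at most the rank of Π, so $m\le4L(n,\varepsilon)/\theta^2$. The procedure requests $O(n^3(m+1)^2)$ frequencies, which is again of the form $L(n,\varepsilon)$.

Finally, ask all $2^n$ queries. By Proposition 1, the sets stored at the end are ε-conclusive. □

Since ε enters the exponent only through its logarithm, the representations also cover rules of small support.

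**Corollary 8** For every relation $r$, integer $m\ge1$ and rational $0<\tau\le1$, the frequencies of at most $L(n,\varepsilon\tau/(4m))$ attribute sets determine to within ε the confidence of every rule $\varphi\Rightarrow\psi$ for which $E_r\varphi\ge\tau$ and both φ and $\varphi\wedge\psi$ are sums of at most $m$ terms $\pm\chi_X$.

**Proof** By Theorem 7, the numerator and the denominator of the confidence are determined to within $\varepsilon\tau/4$. Their ratio is at most 1, and the denominator in $r$ is at least τ. □

**Example 9** Rules of the forms $X\Rightarrow Y\vee Z$, $X\vee Y\Rightarrow Z$, $X\wedge\neg Y\Rightarrow Z$ and $X\Rightarrow Y\wedge\neg Z$ have $m\le3$, however large the sets $X,Y,Z$ are. If the complement of each column is added to the relation, Theorems 6 and 7 cover all cells of the data cube and all values $o(W,r)$. □

## A lower bound

The exponent in Theorem 6 cannot be improved, even if arbitrary formulae are counted. The argument adapts the spectral method of Razborov (2003).

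**Theorem 10** Fix $0<\delta\le1/4$. For all sufficiently large $n$ there is a relation on $n$ attributes for which every $(1/8,\delta)$-stable collection of boolean formulae has $\exp(\Omega(n^{1/4}))$ members. The implied constant depends only on δ.

**Proof** By decreasing δ we may assume that it is rational. Take $m=\lfloor\sqrt n\rfloor\ge5$ disjoint groups of $m$ attributes each. A vector $x\in\{1,\ldots,m\}^m$ selects a set $X_x$ with one attribute from each group. Let $r$ contain each row $t_y=R\setminus X_y$ once. Then $X_x\subseteq t_y$ exactly when $x$ and $y$ agree in no coordinate. Let $\mathcal C$ be $(1/8,\delta)$-stable for $r$, and put $D=|\mathcal C|+1$.

Fix $X$, and let μ be the row distribution of $r$. Consider the linear program over distributions π and $\mu'$ that maximizes $E_{\mu'}\chi_X-E_{\mu_1}\chi_X$, where $\mu_1=(1-\delta)\mu+\delta\pi$, subject to $\mu'$ and $\mu_1$ agreeing on $\mathcal C$. It has a rational optimal solution, so by stability its value is at most $1/8$. By duality, some $g\in\mathrm{span}(\mathcal C)$ satisfies

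$$\max(\chi_X-g)+(1-\delta)E_r(g-\chi_X)+\delta\max(g-\chi_X)\le1/8.$$

The left side is unchanged when a constant is added to $g$, so we can make its first term zero. With $b=1+1/(8\delta)$ we then have

$$\chi_X\le g\le b,\qquad E_r(g-\chi_X)\le1/6.$$

Let $g_x$ be this function for $X_x$. The matrix $G(x,y)=g_x(t_y)$ has rank at most $D$ and entries in $[0,b]$. Let $\Gamma(i)$ be its average over the pairs that agree in exactly $i$ coordinates. Then $\Gamma(0)\ge1$. A random pair has exactly one agreement with probability $(1-1/m)^{m-1}\ge1/e$, so $\Gamma(1)\le e/6<1/2$.

We next approximate Γ by a polynomial. Let $S_i$ be the transition matrix that keeps $i$ randomly chosen coordinates and changes each of the others to a uniformly chosen different value. Then $\Gamma(i)=m^{-m}\,\mathrm{tr}(GS_i)$.

Let $\Pi_j$ be the orthogonal projection onto the span of the tensor products in which $j$ factors have sum zero and the others are constant. Changing a coordinate multiplies a factor of sum zero by $-1/(m-1)$. Hence $S_i=\sum_j\lambda_j(i)\Pi_j$, where

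$$\lambda_j(i)=E\prod_{h=1}^j\frac{m\xi_h-1}{m-1}$$

and ξ is the indicator vector of a random $i$-element subset of the coordinates.

A product of $h$ distinct entries of ξ has mean $\binom ih/\binom mh\le(i/m)^h$. So $\lambda_j$ is a polynomial of degree at most $j$, and for integers $0\le i\le m/4$,

$$|\lambda_j(i)|\le\Big(\frac im+\frac1{m-1}\Big)^j\le2^{-j}.$$

The sum $\sum_j|\mathrm{tr}(G\Pi_j)|$ is at most the trace norm of $G$, which is at most $b\sqrt D\,m^m$. Drop the terms with $j>d$, where $d=\lceil\log_2(4b\sqrt D)\rceil$. This leaves a polynomial $Q$ of degree at most $d$ that is within $1/8$ of Γ at $0,1,\ldots,\lfloor m/4\rfloor$. At these points it lies in $[-1/8,b+1/8]$, and $Q(0)-Q(1)\ge1/4$.

We use the inequality of Ehlich and Zeller and of Rivlin and Cheney, as stated by Nisan and Szegedy (1994). If a polynomial lies in $[b_1,b_2]$ at $0,1,\ldots,K$, and its derivative has absolute value at least β somewhere in $[0,K]$, then its degree is at least $\sqrt{\beta K/(\beta+b_2-b_1)}$. Here it gives

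$$d\ge\sqrt{\lfloor m/4\rfloor/(4b+2)},$$

and therefore $\log D=\Omega(n^{1/4})$. □

For example, the smallest $(1/8,1/32)$-stable collection has size $\exp(n^{1/4+o(1)})$ in the worst case. It also follows that the overlap in Theorem 3 is optimal up to polylogarithmic factors, for families $\mathcal D$ of the stated size. A smaller overlap would give a smaller collection in the proof of Theorem 6.

## Learning rules

The derived attributes are computed without knowing the query. They can therefore be used when the query is the unknown. Suppose that rows with 0/1 labels are drawn independently from an arbitrary distribution.

**Theorem 11** Each of the following tasks can be solved with probability at least 0.99.

- (a) In time $L(n,\varepsilon)$, find a classifier whose error exceeds that of the best conjunction of literals by at most ε.
- (b) Given $s$, and assuming that the labels are computed by a DNF formula with at most $s$ terms, find in time $L(n,\varepsilon/s)$ a classifier of error at most ε.

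In both cases the classifier is a threshold of a polynomial in original and derived attributes.

**Proof** Add the complement of each attribute, so that every conjunction of literals is some $\chi_X$. In case (a) put $s=1$. Draw $m$ examples, and apply Theorem 6 to their rows with error $\varepsilon/(3s)$.

We use regression followed by thresholding, as in Kalai *et al.* (2008). Let the loss of a real function $g$ be $\max(1-g,0)$ on a positive example and $\max(g,0)$ on a negative one. Minimize the average loss over $\mathrm{span}(\mathcal C)$ by linear programming, and choose the threshold with the least sample error. A uniformly random threshold in $(0,1)$ misclassifies an example with probability at most its loss. So the sample error is at most the minimum average loss.

In case (a), let $\chi_X$ be the best conjunction. The average loss of $l_X$ exceeds the sample error of $\chi_X$ by at most $E_r(\chi_X-l_X)\le\varepsilon/3$.

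In case (b), let $X_1,X_2,\ldots$ be the terms, and take $g=\sum_il_{X_i}$. On negative examples $g\le0$. On positive examples the loss is at most $\sum_i(\chi_{X_i}-l_{X_i})$. The average loss is therefore at most $\varepsilon/3$.

The classifier is specified by a description of the derived attributes, of $M^{O(1)}\log(2m)$ bits, and by a linear threshold function of at most $L(n,\varepsilon/s)$ features. Apply the Vapnik-Chervonenkis bound for each description, and take a union bound over the descriptions. For a sample size of the form $m=L(n,\varepsilon/s)$, with probability at least 0.99 the sample error and the true error differ by at most $\varepsilon/3$ for all these classifiers and all conjunctions. This proves both claims. □

## Conclusions

In every 0/1 relation, the frequencies of $\exp(n^{1/4}\,\mathrm{polylog}(n/\varepsilon))$ attribute sets determine all the others to within ε. For stable representations by boolean formulae, 1/4 is the exact worst-case exponent. The upper bounds and the learning algorithms all come from rewriting disjunctions so that their overlap is about $\sqrt n$.

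Some questions remain open. Our lower bound uses stability, so we do not know whether the exponent in Theorem 7 is optimal. Nor does Theorem 10 give a lower bound for learning. Finally, the results are asymptotic: the logarithmic factors are far too large for direct use, and it would be useful to know how few derived attributes are needed on real data.

## References

Abboud, A.; Fischer, N.; Kelley, Z.; Lovett, S.; and Meka, R. 2024. New graph decompositions and combinatorial Boolean matrix multiplication algorithms. In *Proceedings of STOC'24*.

arXiv:2612.23797. 2026. A negative answer to Linial and Nisan's adaptive approximate inclusion-exclusion question and a sharp threshold for model pool selection. Preprint.

Babai, L.; Frankl, P.; and Simon, J. 1986. Complexity classes in communication complexity theory. In *Proceedings of FOCS'86*.

Barak, B.; Kelner, J.; and Steurer, D. 2014. Rounding sum-of-squares relaxations. In *Proceedings of STOC'14*.

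Bazzi, L. 2009. Polylogarithmic independence can fool DNF formulas. *SIAM Journal on Computing* 38(6).

Bottesch, R.; Gavinsky, D.; and Klauck, H. 2015. Correlation in hard distributions in communication complexity. In *Proceedings of RANDOM'15*.

Boulicaut, J.-F.; Bykowski, A.; and Rigotti, C. 2003. Free-sets: a condensed representation of Boolean data for the approximation of frequency queries. *Data Mining and Knowledge Discovery* 7(1).

Bykowski, A.; Seppänen, J. K.; and Hollmén, J. 2004. Model-independent bounding of the supports of Boolean formulae in binary data. In *Database Support for Data Mining Applications*. Springer.

Calders, T., and Goethals, B. 2002. Mining all non-derivable frequent itemsets. In *Proceedings of PKDD'02*.

DeVore, R.; Petrova, G.; and Wojtaszczyk, P. 2013. Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation* 37.

Diakonikolas, I.; Kane, D. M.; and Ren, L. 2025. Faster algorithms for agnostically learning disjunctions and their implications. In *Proceedings of COLT'25*.

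Kahn, J.; Linial, N.; and Samorodnitsky, A. 1996. Inclusion-exclusion: exact and approximate. *Combinatorica* 16(4).

Kalai, A.; Klivans, A.; Mansour, Y.; and Servedio, R. 2008. Agnostically learning halfspaces. *SIAM Journal on Computing* 37(6).

Kaski, P.; Mannila, H.; and Mohapatra, C. K. 2026. Optimal union probability interval is NP-hard. arXiv:2605.03556.

Kelley, Z., and Meka, R. 2023. Strong bounds for 3-progressions. In *Proceedings of FOCS'23*.

Kelley, Z.; Lovett, S.; and Meka, R. 2024. Explicit separations between randomized and deterministic number-on-forehead communication. In *Proceedings of STOC'24*.

Klivans, A., and Servedio, R. 2004. Learning DNF in time $2^{\tilde O(n^{1/3})}$. *Journal of Computer and System Sciences* 68(2).

Liberty, E.; Mitzenmacher, M.; Thaler, J.; and Ullman, J. 2016. Space lower bounds for itemset frequency sketches. In *Proceedings of PODS'16*.

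Linial, N., and Nisan, N. 1990. Approximate inclusion-exclusion. *Combinatorica* 10(4).

Mannila, H., and Toivonen, H. 1996. Multiple uses of frequent sets and condensed representations. In *Proceedings of KDD'96*.

Nisan, N., and Szegedy, M. 1994. On the degree of Boolean functions as real polynomials. *Computational Complexity* 4(4).

Razborov, A. 2003. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics* 67(1).

Razborov, A. 2009. A simple proof of Bazzi's theorem. *ACM Transactions on Computation Theory* 1(1).

Razborov, A., and Sherstov, A. 2010. The sign-rank of AC⁰. *SIAM Journal on Computing* 39(5).

Seppänen, J. K., and Mannila, H. 2005. Boolean formulas and frequent sets. In *Constraint-Based Mining and Inductive Databases*. Springer.

Tatti, N. 2006. Computational complexity of queries based on itemsets. *Information Processing Letters* 98(5).
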